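# A SHORT PROOF OF RUKHIN'S LOWER BOUND ON THE ERROR PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rukhin's bound on the Bayes risk for finitely many distributions with bounded likelihood ratios is proved, under his condition on the prior, by integrating one pointwise inequality. The argument also gives a form of the bound that does not require the matrix of likelihood ratio bounds to be invertible. An example shows that this matrix can be singular, contrary to a proposition in the original paper.

## 1. Introduction

An observation $x$ is drawn from one of the distributions $P_1,\dots,P_m$, which have densities $p_1,\dots,p_m$ with respect to a measure $\mu$ and prior probabilities $w=(w_1,\dots,w_m)^{\mathrm T}$. A classification rule is a measurable function $\delta$ with values in $\{1,\dots,m\}$. Its error probability $\rho(\delta)$ is given by

$$1-\rho(\delta)=\sum_k w_kP_k(\delta=k)=\int w_{\delta(x)}\,p_{\delta(x)}(x)\,d\mu(x).$$

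Let $B=(b_{ik})$ be a nonnegative matrix such that

$$p_i\ge b_{ik}\,p_k\quad\mu\text{-a.e.},\qquad i,k=1,\dots,m. \tag{1.1}$$

For positive densities this says that $b_{ki}\le p_k/p_i\le 1/b_{ik}$. We call $B$ the *exact* matrix of the family if every $b_{ik}$ is as large as (1.1) allows. Write $e=(1,\dots,1)^{\mathrm T}$, let $\langle\cdot,\cdot\rangle$ be the usual inner product, and read inequalities between vectors coordinatewise. Rukhin [8, Theorem 3.1] showed, for the exact matrix of distinct densities, that the Bayes rule $\delta_o$ satisfies

$$\rho(\delta_o)\ge 1-\langle B^{-1}e,w\rangle\qquad\text{whenever }(B^{\mathrm T})^{-1}w\ge0. \tag{1.2}$$

His motivation was testing with finite memory [5].

The proof in [8] passes to a matrix rescaled by the prior and studies it by an induction along Gaussian elimination. It then derives a system of linear constraints on the probabilities of correct decision, bounds the resulting linear program, and returns to $B$ by comparing cofactors. The closest later work known to me is that of ElSalamouny, Chatzikokolakis, and Palamidessi [3, 4] on differential privacy. For finite sample spaces and $b_{ik}=\exp(-d(i,k))$, with $d$ a metric, they bound the probability of a correct guess by $\langle y,e\rangle$ when $w=B^{\mathrm T}y$ and $y\ge0$. The formulation without an inverse is thus theirs. Their argument, as I recall it, also goes through the constraints on the probabilities of correct decision.

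Here (1.2) is obtained from one observation: a suitable linear combination of the densities lies above every $w_kp_k$. Bounding the probability of success by a common majorant is a standard device (see [1, 9], and compare [2, Theorem 1]). The coefficients of our majorant are the dual variables of Rukhin's program, so the underlying duality is the same as his. The simplification comes from applying them to the densities before a rule is introduced. The system of constraints is then never formed, and no rescaling or matrix theory is needed. The proof covers arbitrary sample spaces and nonsymmetric $B$.

The proof is given in §3 and uses nothing from §2. That section supplies the examples for sharpness and shows that the existence of the inverse in (1.2) has to be read as part of the hypothesis.

## 2. Exact matrices and their inverses

Since $p_i\ge b_{ik}p_k\ge b_{ik}b_{kj}p_j$ almost everywhere, an exact matrix satisfies

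$$b_{ii}=1,\qquad b_{ik}b_{kj}\le b_{ij}\quad\text{for all }i,j,k. \tag{2.1}$$

These are the path product inequalities of Johnson and Smith [6]. The following partial converse uses the "tight-constraints" construction of [3, 4].

**Proposition 2.1.** *Let a nonnegative matrix $B$ satisfy* (2.1), *and let $Bz=e$ with $z\ge0$. Then*

$$p_i(x)=b_{ix}z_x,\qquad x=1,\dots,m, \tag{2.2}$$

*are probability densities for the counting measure, and they satisfy* (1.1). *If all $z_x$ are positive, then $B$ is their exact matrix.*

*Proof.* The total mass of $p_i$ is $(Bz)_i=1$. By (2.1),

$$p_i(x)\ge b_{ik}b_{kx}z_x=b_{ik}p_k(x).$$

Equality holds at $x=k$, so $b_{ik}$ cannot be increased when $p_k(k)=z_k>0$. □

Proposition 2.1 of [8] asserts, in particular, that the exact matrix of distinct positive densities with bounded ratios is nonsingular and that its inverse is an M-matrix. The off-diagonal entries of an M-matrix are nonpositive by definition. Both assertions fail.

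**Proposition 2.2.** *There are six distinct positive densities on six points whose exact matrix is singular. There are four distinct positive densities on four points whose exact matrix has an inverse with a positive off-diagonal entry.*

*Proof.* For even $m$ put

$$b_{ik}=\begin{cases}1,& i=k,\\ 1/2,& i-k\text{ odd},\\ 1/4,&\text{otherwise}.\end{cases}$$

The inequality in (2.1) is an equality if $k\in\{i,j\}$, and otherwise $b_{ik}b_{kj}\le\frac14\le b_{ij}$. All rows have the same sum $r$, so Proposition 2.1 with $z=e/r$ shows that $B$ is the exact matrix of the densities $p_i(x)=b_{ix}/r$. These are distinct, because $p_i$ has its only maximum at $i$.

If $m=6$, the vector with coordinates $s_k=(-1)^k$ satisfies

$$Bs=\left(1+\tfrac24-\tfrac32\right)s=0.$$

If $m=4$, then $B$ is the circulant with first row $(1,\frac12,\frac14,\frac12)$. Multiplication shows that its inverse is the circulant with first row $\frac{16}{9}(1,-\frac12,\frac14,-\frac12)$, whose third entry is positive. □

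The case $m=4$ locates the error in the induction of [8]. One elimination step produces the entries $a_{ik}=b_{ik}-b_{i1}b_{1k}$, so that $a_{23}=a_{34}=\frac38$ and $a_{24}=0$. Inequality (2.4) of that paper would require $a_{23}a_{34}<a_{24}a_{33}$.

As facts about matrices, both phenomena are known. Strict path product matrices of order four need not be inverse M-matrices [6], and complete bipartite graphs give singular matrices of the form $(\exp(-d(i,k)))$ [7, Example 2.2.7]. The examples above follow the latter idea, with the graphs $K_{3,3}$ and $K_{2,2}$.

## 3. Main result

In the next theorem $B$ need not be exact, and the densities, the prior probabilities, and the entries of $B$ are allowed to vanish.

**Theorem 3.1.** *Suppose that* (1.1) *holds. If $y\ge0$ and $B^{\mathrm T}y\ge w$, then every rule $\delta$ satisfies*

$$\rho(\delta)\ge1-\langle y,e\rangle. \tag{3.1}$$

*In particular, if $(B^{\mathrm T})^{-1}$ exists and $(B^{\mathrm T})^{-1}w\ge0$, then*

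$$\rho(\delta)\ge1-\langle B^{-1}e,w\rangle. \tag{3.2}$$

*Proof.* Put $q=\sum_i y_ip_i$. For every $k$, almost everywhere,

$$q\ \ge\ \sum_i y_ib_{ik}\,p_k\ \ge\ w_kp_k.$$

Hence

$$1-\rho(\delta)=\int w_{\delta(x)}\,p_{\delta(x)}(x)\,d\mu(x)\ \le\ \int q\,d\mu=\langle y,e\rangle.$$

For (3.2) take $y=(B^{\mathrm T})^{-1}w$, for which $\langle y,e\rangle=\langle B^{-1}e,w\rangle$. □

With $B$ exact and $\delta=\delta_o$, inequality (3.2) is Rukhin's theorem (1.2). The rest of the paper concerns equality and examples.

The same two displays show when the bound is attained. The next statement is the counterpart, in the present setting, of the optimality of tight-constraints mechanisms in [3, 4].

**Theorem 3.2.** *Let a nonnegative matrix $B$ satisfy* (2.1), *and let the prior be $w=B^{\mathrm T}y$ with $y\ge0$. If $Bz=e$ has a solution $z\ge0$, then the family* (2.2) *and the rule $\delta(x)=x$ give equality in* (3.1). *Conversely, if all $y_i$ are positive and equality holds for some rule and some family satisfying* (1.1), *then $Bz=e$ has a solution $z\ge0$.*

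*Proof.* For the family (2.2), the rule $\delta(x)=x$ is correct with probability

$$\langle w,z\rangle=\langle y,Bz\rangle=\langle y,e\rangle.$$

Conversely, equality in (3.1) forces

$$0=q-w_kp_k=\sum_i y_i(p_i-b_{ik}p_k)$$

almost everywhere on $\{\delta=k\}$. The terms are nonnegative and $y_i>0$, so $p_i=b_{ik}p_k$ almost everywhere on this set. Integrating over it and summing over $k$ gives $1=\sum_k b_{ik}z_k$ with $z_k=P_k(\delta=k)$. □

For a first example, let $B$ be the exact matrix of two distinct densities, so that $b_{12},b_{21}<1$, and put $D=1-b_{12}b_{21}$. The solutions of $B^{\mathrm T}y=w$ and $Bz=e$ are

$$y=\frac1D\begin{pmatrix}w_1-b_{21}w_2\\ w_2-b_{12}w_1\end{pmatrix},\qquad z=\frac1D\begin{pmatrix}1-b_{12}\\ 1-b_{21}\end{pmatrix}.$$

When $w_1\ge b_{21}w_2$ and $w_2\ge b_{12}w_1$, we recover formula (3.3) of [8]:

$$\rho(\delta)\ge\frac{w_1b_{12}+w_2b_{21}-b_{12}b_{21}}{1-b_{12}b_{21}}.$$

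Both coordinates of $z$ are positive, so this value is attained by a pair of two-point distributions with exact matrix $B$. The remaining priors, which [8] treats separately, also fall under (3.1). If $w_1<b_{21}w_2$, the choice $y=(0,w_2)^{\mathrm T}$ gives $\rho(\delta)\ge w_1$, with equality for the constant rule $\delta=2$. The case $w_2<b_{12}w_1$ is symmetric.

For a second example, take the six densities of Proposition 2.2 with the uniform prior. Their exact matrix is singular, so (1.2) is undefined. However, each of its columns sums to $3$, and $y=e/18$ solves $B^{\mathrm T}y=w$. Theorem 3.1 gives $\rho(\delta)\ge\frac23$, and the rule $\delta(x)=x$ attains this value.
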